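# How Many Neurons Does It Take to Override the Spectral Bias of Preconditioning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoshida and Nitanda proved that a single ReLU neuron, preconditioned by the $p$-th power of the input covariance, relies more on high-variance directions as $p$ grows. For $p>-1$ and vanishing initialization, it selects the top eigendirection. We study how far this extends in their setting: Gaussian inputs, a radial quadratic teacher, unit readouts and population gradient flow.

For two neurons with any monotone Lipschitz activation, we prove that bounded features which reduce the loss concentrate on the top $k$ eigendirections with probability at least $1-2^{-k}$, provided neither neuron passes through zero. This is sharp for $k=1$: two bias-free ReLUs converge to a global minimizer that, with probability $1/2$, discards the top eigendirection.

With three or more neurons, no such guarantee holds for the first learned feature. An arbitrarily small monotone perturbation of ReLU, with suitably initialized trainable biases, selects eigendirections by any prescribed continuous score, with probability arbitrarily close to one. This construction covers training down to any loss above the one-neuron optimum. It makes no claim about the infinite-time limit.

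## 1 Introduction

A preconditioner affects which solution training finds, as well as how fast it gets there (Amari et al., 2021; Wadia et al., 2021). Yoshida and Nitanda (2025) describe this effect as a spectral bias. Preconditioning the first layer by $\Sigma^p$ gives an input component of variance $\lambda$ the weight $\lambda^{p+1}$, and their experiments indicate that heavily weighted components dominate the learned features. This raises a basic question: *does the preconditioner force this preference, or can the network override it?*

The theoretical evidence is their spectral selection theorem. It uses a teacher that treats all standardized principal components equally, so any preference must come from training. For one ReLU neuron, the share of sensitivity in the top $k$ eigendirections increases strictly with $p$, both at convergence and at matched loss. They leave general architectures as future work.

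We keep their inputs, teacher and preconditioner, and vary the width. The weights along different eigendirections solve one linear equation at different speeds. For one neuron the equation is scalar, and from small initialization the fastest direction wins. For two monotone neurons it becomes cooperative after a sign change, which preserves part of the ordering. For three neurons no such sign change exists, and the equation can implement any positive spectral filter.

**We prove three results in this model.**

- **A guarantee for two neurons.** For every monotone Lipschitz activation, $p>-1$ and vanishing Gaussian initialization, bounded features that reduce the loss concentrate on the top $k$ eigendirections with probability at least $1-2^{-k}$. This holds as long as neither weight vector vanishes (Sec. 2.1).
- **An exact law for two ReLUs.** Without biases, two ReLUs converge to a global minimizer. As the initialization vanishes, they select the first or the second eigendirection, each with probability $1/2$. The monotonicity in $p$ can be completely reversed (Sec. 2.2).
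- **Arbitrary selection from three neurons on.** With a designed activation arbitrarily close to ReLU and designed initial biases, the first learned feature follows any prescribed spectral score. One network works simultaneously for a compact range of powers and spectra (Sec. 2.3).

## 2 Theoretical Analysis

**Setup.** Let $d\ge2$ and $\Sigma=U\Lambda U^\top$, with $U$ orthogonal, $\Lambda=\operatorname{diag}(\lambda_j)$ and $\lambda_1>\dots>\lambda_d>0$. The data and the network are

$$
\beta\sim\mathcal N(0,I_d),\qquad x=U\Lambda^{1/2}\beta,\qquad y=\|\beta\|^2-d,\qquad f=\sum_{i=1}^m\sigma(w_i^\top x+b_i),
$$

where $\sigma$ is nondecreasing and Lipschitz. The loss is $\mathcal L=\frac12\mathbb E(f-y)^2$, so the zero predictor has loss $d$. The weights follow $\dot w_i=-\Sigma^p\nabla_{w_i}\mathcal L$. The biases are either frozen or trained by $\dot b_i=-\partial_{b_i}\mathcal L$.

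Put $q_i=\Lambda^{1/2}U^\top w_i$ and $z_i=q_i^\top\beta+b_i$. Then

$$
\dot q_i=-D\nabla_{q_i}\mathcal L,\qquad D=\operatorname{diag}(\mu_1,\dots,\mu_d),\qquad \mu_j=\lambda_j^{p+1}.
$$

Let $Q=[q_1,\dots,q_m]$, with Frobenius norm $\|Q\|$, and write its $j$-th row as a column vector $Q_j\in\mathbb R^m$. *Gaussian initialization* means $Q(0)=\varepsilon V$, where $V$ has independent standard normal entries. As in Yoshida and Nitanda (2025), the sensitivity shares are

$$
\rho_j=\frac{\mathbb E(\partial_{\beta_j}f)^2}{\mathbb E\|\nabla_\beta f\|^2}.
$$

### 2.1 The Spectral Bias That Survives with Two Neurons

We begin with the equation shared by all eigendirections.

**Lemma 2.1.** *As long as no $q_i$ vanishes, there is a locally bounded symmetric matrix $M(t)$ such that*

$$
\dot Q_j=-\mu_jM(t)Q_j\quad(1\le j\le d),\qquad M_{ik}=\mathbb E[\sigma'(z_i)\sigma'(z_k)]\ge0\quad(i\ne k).\tag{1}
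$$

For $m=1$, this gives $Q_j(t)=e^{\mu_j\tau(t)}Q_j(0)$ for a scalar $\tau(t)$, whatever the activation. For $m=2$, a one-sided form of this identity remains true.

**Theorem 2.2.** *Let $m=2$ and let $\sigma$ be nondecreasing and $L$-Lipschitz. Consider a solution on $[0,t]$, with frozen or trained biases, along which $q_1,q_2\neq0$.*

*(a) If $Q_{k1}(0)Q_{k2}(0)<0$, these two entries keep their signs, and for every $j$ with $\mu_j<\mu_k$,*

$$
\|Q_j(t)\|_1\le2\|Q_j(0)\|_\infty\left(\frac{\|Q_k(t)\|_1}{2\min_i|Q_{ki}(0)|}\right)^{\mu_j/\mu_k}.\tag{2}
$$

*(b) Let $p>-1$, $k<d$ and $Q(0)=\varepsilon V$ with $\varepsilon\le1$. Suppose one of the first $k$ rows of $V$ has entries of opposite signs, an event of probability $1-2^{-k}$ under Gaussian initialization. If $\|Q(t)\|\le R$ and $\mathcal L(t)\le d-\gamma$ with $\gamma>0$, then*

$$
\sum_{j>k}\rho_j(t)\le C\,\varepsilon^{2(1-\mu_{k+1}/\mu_k)},
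$$

*where $C$ depends only on $V,D,L,R,\gamma$.*

Appendix B proves the lemma and the theorem. For $p<-1$, part (b) holds with the eigendirections listed in reverse order.

**Implication 1.** The bound is uniform over training times, biases and $L$-Lipschitz activations, even activations tailored to $\varepsilon$. Under these hypotheses, as $\varepsilon\downarrow0$, two neurons cannot override the preconditioner's first choice with probability above $1/2$.

### 2.2 Spectral Selection by Two ReLU Neurons

The probability $1/2$ is attained by adding one identical neuron to the original model.

**Theorem 2.3.** *Let $m=2$ and $\sigma=\operatorname{ReLU}$, freeze the biases at zero, and fix $p>-1$. For almost every $V$ and all sufficiently small $\varepsilon$, the flow from $Q(0)=\varepsilon V$ converges to a global minimizer, whose loss is $d-1/\pi$. As $\varepsilon\downarrow0$, the limiting shares satisfy*

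$$
\rho_1\to1\quad\text{if }V_{11}V_{12}<0,\qquad\qquad\rho_2\to1\quad\text{if }V_{11}V_{12}>0.
$$

*For $p<-1$, the same holds with eigendirections $1,2$ replaced by $d,d-1$.*

Appendix C contains the proof. When the signs agree, both neurons first align with the top eigendirection. They then split along the second one and rotate until they are antipodal, which removes the top direction from the predictor.

**Implication 2.** Take $d=2$ and suppose that each row of $V$ has entries of equal sign, which has probability $1/4$. Then $\rho_1\to0$ for $p=0$, while $\rho_1\to1$ for $p=-2$. Raising $p$ moves all of the sensitivity to the *low*-variance direction, although both runs reach the global minimum. The one-neuron theorem therefore fails already at width two.

### 2.3 Arbitrary Spectral Bias with Three Neurons

Let $d-\Gamma_*$ be the smallest loss of one ReLU neuron with a bias. Lemma D.2 shows that $\Gamma_*>1/(2\pi)$, so this loss is below the limiting loss $d-1/(2\pi)$ of the one-neuron theorem. Fix $\gamma\in(0,\Gamma_*/2)$ and a compact interval $I\subset(0,\infty)$.

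**Theorem 2.4.** *Let $m\ge3$ and $\delta>0$. Let $F:I\to(0,\infty)$ be continuous, and let $\mathcal K\subset\mathbb R^{d\times m}$ be a compact set of matrices with nonzero first column. There are initial biases and a nondecreasing activation*

$$
\sigma=\operatorname{ReLU}+\chi,\qquad\chi\in C^\infty(\mathbb R),\qquad\|\chi\|_{C^2(\mathbb R)}\le\delta,
$$

*with the following property. For every $Q(0)\in\mathcal K$ and every $(\Sigma,p)$ with all $\mu_j\in I$, the flow with trained biases has a time $t_{\rm end}$ such that:*

*(i) $|\mathcal L(0)-d|\le\delta$, and $\mathcal L\le d-\Gamma_*+\gamma$ on $[t_{\rm end}-1/\delta,\,t_{\rm end}]$.*

*(ii) Whenever $t\le t_{\rm end}$ and $\mathcal L(t)\le d-\gamma$, there is $\tau\in\mathbb R$ for which $\hat q=e^{\tau D}F(D)q_1(0)$ satisfies*

$$
C_\gamma^{-1}\le\|\hat q\|\le C_\gamma,\qquad\|q_1(t)-\hat q\|\le\delta,\qquad\max_j\left|\rho_j(t)-\frac{\hat q_j^2}{\|\hat q\|^2}\right|\le\delta .
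$$

*Here $C_\gamma$ depends only on $\gamma$. At these times, $\|q_i(t)\|\le\|F(D)q_1(0)\|+\delta$ for $i\ge2$.*

The network thus behaves like a single neuron whose initialization has passed through the filter $F$. Choosing the filter gives any selection rule.

**Corollary 2.5.** *Let $m\ge3$, let $S:I\to\mathbb R$ be continuous, and let $\varepsilon,\delta,\Delta>0$. There are an activation and initial biases as in Theorem 2.4 for which the following holds with probability at least $1-\delta$ under Gaussian initialization. Simultaneously for all $(\Sigma,p)$ and $j_*$ such that all $\mu_j\in I$ and*

$$
S(\mu_{j_*})\ge S(\mu_j)+\Delta\qquad(j\ne j_*),
$$

*conclusion (i) holds, and $\rho_{j_*}(t)\ge1-\delta$ at all times covered by (ii). At these times, $\|Q(t)\|$ is bounded independently of $\varepsilon$.*

Both proofs are in Appendix D. The neurons start far inside the inactive region of ReLU, where $\chi$ has a tiny positive slope. Their biases drift and act as clocks, and the curvature of $\chi$ along the way sets the diagonal of $M(t)$. The off-diagonal entries stay positive and can be used to confine each row to a plane in $\mathbb R^3$. On that plane, three diagonal entries produce every symmetric $2\times2$ matrix. The commutators of these matrices produce the filter.

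**Implication 3.** Fix $\Sigma$ and a compact set of powers that avoids $-1$. With $S(\mu)=-\mu$, one network selects the lowest-variance direction for every $p>-1$ in the set and the highest-variance direction for every $p<-1$. For finitely many powers with all $\lambda_j^{p+1}$ distinct, interpolating $S$ realizes any map from powers to eigendirections.

These statements hold at every matched loss in $[d-\Gamma_*+\gamma,\,d-\gamma]$. The weights are bounded at those times and the activations are $(1+\delta)$-Lipschitz. Lemma 2.1 and Theorem 2.2 therefore show that, for flows whose weight vectors do not vanish, **three is the smallest width at which such arbitrary selection is possible.**

## 3 Limitation and Future Work

Theorem 2.4 is a worst-case construction. It uses large negative initial biases and a long training time. Its activation depends on the filter and the initialization scale, though not on $p$, $\Sigma$ or the realized weights within the stated ranges. It describes the first learned feature, and the other neurons may become active after $t_{\rm end}$. Our counterexample at convergence is Theorem 2.3.

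We do not know whether arbitrary selection is possible at convergence, or whether $2^{-k}$ is optimal for $k\ge2$. Our results also leave room for positive theorems about specific wide architectures.

## 4 Conclusion

In this model, the preconditioner fixes the speed of each eigendirection, and the width determines how much those speeds constrain the features. One neuron follows the fastest direction. Two monotone neurons follow it at least half the time, and two ReLUs exactly half the time. Three can be designed to learn any direction first. A matched-loss theory of spectral selection for larger networks must therefore use more than monotonicity of the activation, symmetry of the teacher and small random weights.

## A Related Work

**Preconditioning and spectral bias.** The closest result is the one-neuron theorem of Yoshida and Nitanda (2025), from which we take the model and the shares $\rho_j$. Hacohen and Weinshall (2021) study the early learning of leading principal components in deep linear networks. Braun et al. (2026) analyze variance-driven misalignment with quadratic activations.

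Li et al. (2026) study two ReLU students that collapse and then split, under isotropic inputs and with a planar teacher. The same pattern appears in Theorem 2.3. Here anisotropy determines both directions, and the split erases the first.

**Cooperative systems and control.** Liu et al. (2019, 2022) proved that principal eigenvalues of time-periodic diffusion and patch models are monotone in the frequency. Lemma B.1 is a finite-time form of this principle, and its use of a forward and an adjoint solution follows that work.

Combining Lie brackets with polynomial approximation, as in Lemma D.1, is the ensemble control method of Khaneja and Li (2005); see also Agrachev et al. (2016). Gunasekar et al. (2017) observed that noncommuting measurements, driven by free controls, greatly enlarge the reachable set in matrix factorization. In our setting the controls must be generated by an autonomous gradient flow and must respect the signs in (1).

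Abbe and Sandon (2020) emulate general learning algorithms with designed networks of polynomial size. Our construction concerns spectral selection and uses three neurons with random weights.

## B Proof of Theorem 2.2

**Proof of Lemma 2.1.** We have $\nabla_{q_i}\mathcal L=\mathbb E[(f-y)\sigma'(z_i)\beta]$. Let $P_i$ project onto $q_i^\perp$. The terms involving $y$ and $\sigma(z_i)$ have zero projection, by the symmetry $P_i\beta\mapsto-P_i\beta$. Gaussian integration by parts in $P_i\beta$ then gives

$$
P_i\nabla_{q_i}\mathcal L=\sum_{k\ne i}\mathbb E[\sigma'(z_i)\sigma'(z_k)]\,P_iq_k .
$$

Hence $\nabla_{q_i}\mathcal L-\sum_{k\ne i}M_{ik}q_k=M_{ii}q_i$ for a scalar $M_{ii}$, which is locally bounded while $q_i\neq0$. Reading this identity by rows gives (1). ∎

**Lemma B.1.** *Let $A:[0,t]\to\mathbb R^{m\times m}$ be bounded, measurable and symmetric, with nonnegative off-diagonal entries. Let $\dot\Phi_\mu=\mu A\Phi_\mu$ with $\Phi_\mu(0)=I_m$, and put $Z(\mu)=\mathbf 1^\top\Phi_\mu(t)\mathbf 1$. Then $(Z(\mu)/m)^{1/\mu}$ is nondecreasing in $\mu>0$.*

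*Proof.* The propagators have nonnegative entries and a positive diagonal. So the solutions of $\dot u=\mu Au$, $u(0)=\mathbf 1$, and of $\dot w=-\mu Aw$, $w(t)=\mathbf 1$, are positive. Moreover $w^\top u\equiv Z$, and Duhamel's formula gives $Z'(\mu)=\int_0^tw^\top Au$.

Put $\xi_i=u_i/w_i$ and $H=\frac12\sum_iu_iw_i\log\xi_i$. By symmetry of $A$,

$$
\dot H=\mu\,w^\top Au-\frac\mu2\sum_{i<k}A_{ik}w_iw_k(\xi_i-\xi_k)(\log\xi_i-\log\xi_k)\le\mu\,w^\top Au .
$$

The entries of $u(t)$ sum to $Z$, and so do those of $w(0)$. Integrating and applying Jensen's inequality yields

$$
\mu Z'\ge\tfrac12\sum_iu_i(t)\log u_i(t)+\tfrac12\sum_iw_i(0)\log w_i(0)\ge Z\log(Z/m).
$$

This says that $\mu^{-1}\log(Z/m)$ has a nonnegative derivative. ∎

**Proof of (a).** Let $E=\operatorname{diag}(1,-1)$ and $A=-EME$. The off-diagonal entry of $A$ is $M_{12}\ge0$, and $EQ_j(t)=\Phi_{\mu_j}(t)EQ_j(0)$. The entries of $EQ_k(0)$ have a common sign, which $\Phi_{\mu_k}$ preserves. Therefore

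$$
\|Q_j(t)\|_1\le\|Q_j(0)\|_\infty Z(\mu_j),\qquad\|Q_k(t)\|_1\ge\min_i|Q_{ki}(0)|\,Z(\mu_k).
$$

Lemma B.1 gives $Z(\mu_j)/2\le(Z(\mu_k)/2)^{\mu_j/\mu_k}$, and (2) follows.

**Proof of (b).** Apply (a) to a row $l\le k$ with opposite signs. For $j>k$ we obtain

$$
\|Q_j(t)\|_1\le C\varepsilon^{1-\mu_j/\mu_l}\le C\varepsilon^{1-\mu_{k+1}/\mu_k}.
$$

The numerator of $\rho_j$ is at most $L^2\|Q_j\|_1^2$. For the denominator, $\mathcal L\le d-\gamma$ and Gaussian integration by parts give

$$
\gamma\le\mathbb E[yf]=\mathbb E[\beta^\top\nabla_\beta f]\le\big(d\,\mathbb E\|\nabla_\beta f\|^2\big)^{1/2}.\qquad\blacksquare
$$

## C Proof of Theorem 2.3

**Setup (Recap).** Relabeling if $p<-1$, we assume $\mu_1>\dots>\mu_d$. Put $\alpha_j=\mu_j/\mu_1$ and $r_0=1/\sqrt{2\pi}$. Outside a null set of $V$,

$$
V_{11}V_{12}\ne0,\qquad V_{21}|V_{11}|^{-\alpha_2}\ne V_{22}|V_{12}|^{-\alpha_2}.\tag{3}
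$$

Let $r_i=\|q_i\|$, let $\theta$ be the angle between the neurons, and write $i'=3-i$. We have $\mathbb E[y\operatorname{ReLU}(q_i^\top\beta)]=r_0r_i$. With the arc-cosine kernel (Cho and Saul, 2009), this gives

$$
\mathcal L=d-\frac1\pi+\sum_i\frac{(r_i-2r_0)^2}4+\frac{r_1r_2}{2\pi}\kappa(\theta),\qquad\kappa(\theta)=\sin\theta+(\pi-\theta)\cos\theta .
$$

Here $\kappa'=-(\pi-\theta)\sin\theta$ and $\kappa(\pi)=0$. Thus trajectories are bounded, and the minimizers are the pairs $q_2=-q_1$ with $r_1=2r_0$. At a minimizer, $f=|q_1^\top\beta|$ and $\rho_j=Q_{j1}^2/r_1^2$. The flow is

$$
\dot q_i=D(g_iq_i-\omega q_{i'}),\qquad g_i=\frac{r_0}{r_i}-\frac12-\frac{r_{i'}\sin\theta}{2\pi r_i},\qquad\omega=\frac{\pi-\theta}{2\pi}.\tag{4}
$$

It is locally Lipschitz where $q_1,q_2\neq0$. Constants below do not depend on $\varepsilon$.

**Step 1: stability of minimizers.** Let $\mathcal E=\mathcal L-d+1/\pi$ and $\psi=\pi-\theta$. When $\mathcal E$ is small, the formula for $\mathcal L$ gives

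$$
\mathcal E\le C\Big(\sum_i(r_i-2r_0)^2+\psi^3\Big),\qquad\|\nabla\mathcal L\|\ge c\Big(\sum_i|r_i-2r_0|+\psi^2\Big)\ge c'\mathcal E^{2/3}.
$$

Hence $-\frac d{dt}\mathcal E^{1/3}\ge c\|\dot Q\|$. The flow then converges to a minimizer, along a path of length at most $C\mathcal E^{1/3}$. Together with continuous dependence, this proves:

(★) If the flow from $\bar Q$ accumulates at a minimizer $Q_*$, then flows started near $\bar Q$ converge to minimizers, and their limits tend to $Q_*$ as the starting point tends to $\bar Q$.

**Step 2: leaving the origin.** Put $\varsigma=\operatorname{sign}(V_{11}V_{12})$, $x_i=|Q_{1i}|$, and $Y_{ji}=\varepsilon^{\alpha_j-1}x_i^{-\alpha_j}Q_{ji}$ for $j\ge2$. Then $Y_{ji}(0)=V_{ji}|V_{1i}|^{-\alpha_j}$. While $x_1,x_2>0$, equation (4) gives

$$
\dot x_i=\mu_1(g_ix_i-\varsigma\omega x_{i'}),\qquad\dot Y_{ji}=\mu_j\omega\Big[\varsigma\frac{x_{i'}}{x_i}Y_{ji}-\Big(\frac{x_{i'}}{x_i}\Big)^{\alpha_j}Y_{ji'}\Big].\tag{5}
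$$

Consider the maximal initial subinterval of $[0,t_*]$ on which $|Y_{ji}-Y_{ji}(0)|\le1$ and $x_i\ge x_i(0)/2$. There $|Q_{ji}|/x_i\le C(\varepsilon/x_i)^{1-\alpha_j}\le C$, so $x_i/r_i\ge c$. The vector field is bounded, so $r_i\le C(\varepsilon+t)$.

For small $t_*$ and $\varepsilon$, it follows that $\dot x_i=\mu_1r_0x_i/r_i+O(\varepsilon+t)\ge c$. Thus $x_i\asymp\varepsilon+t$, and (5) gives $|\dot Y_{ji}|\le C$. For a small fixed $t_*$, the subinterval is therefore all of $[0,t_*]$.

Consequently $Q_{ji}/x_i\to0$ for $j\ge2$ and $0<t\le t_*$, as $\varepsilon\downarrow0$. By bounded convergence in (5) and Grönwall's inequality, both $x_i$ converge to the solution with $x(0)=0$ of

$$
\dot x=\mu_1(r_0-x/2)\quad\text{if }\varsigma=-1,\qquad\qquad\dot x=\mu_1(r_0-x)\quad\text{if }\varsigma=1.
$$

Continuous dependence extends this to every bounded time interval. If $\varsigma=-1$, the limiting trajectory tends to $\pm2r_0(e_1,-e_1)$, and (★) finishes the proof.

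From now on $\varsigma=1$, and by reflection we take $Q_{11},Q_{12}>0$. The ratios $x_{i'}/x_i$ are bounded and tend to $1$ for $t>0$. So $Y$ converges to a solution in which $Y_{j1}+Y_{j2}$ is constant and $Y_{j1}-Y_{j2}$ is multiplied by $e^{\mu_jt}$.

By (3), for every large fixed $t_0$ and small $\varepsilon$, the entries of $Q_2(t_0)$ have opposite signs and size $\asymp\varepsilon^{1-\alpha_2}$. Also $Q_j(t_0)=O(\varepsilon^{1-\alpha_j})$. Theorem 2.2(a), started at $t_0$, shows that row $2$ keeps its signs and that

$$
\|Q_j(t)\|\le C\varepsilon^{1-\alpha_j-(1-\alpha_2)\alpha_j/\alpha_2}=C\varepsilon^{1-\mu_j/\mu_2}\qquad(j\ge3,\ t\ge t_0).\tag{6}
$$

**Step 3: leaving the saddle.** Let $Q^{\rm s}=r_0(e_1,e_1)$. Fix a small $\delta$, and take $t_0$ so large that $\|Q(t_0)-Q^{\rm s}\|<\delta/2$ for small $\varepsilon$. Let $t_\varepsilon$ be the first later time at which this distance equals $\delta$. By Step 2, $t_\varepsilon\to\infty$.

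On $[t_0,t_\varepsilon]$, both $g_i$ and $\omega$ equal $\frac12+O(\delta)$. Hence

$$
\frac d{dt}\|Q_2\|_1=\mu_2\sum_i(g_i+\omega)|Q_{2i}|\ge\frac{\mu_2}2\|Q_2\|_1 .
$$

It follows that $t_\varepsilon=O(\log(1/\varepsilon))$ and $\|Q_2(t)\|\le2\delta e^{-\mu_2(t_\varepsilon-t)/2}$.

With $\nu=\sum_{j\ge2}\|Q_j\|$, we have $r_i=x_i+O(\nu^2)$ and $\theta=O(\nu)$. The terms linear in $\theta$ cancel in (5), leaving

$$
\dot x_i=\mu_1\Big(r_0-\frac{x_1+x_2}2\Big)+O(\nu^2).
$$

Integrate the sum and the difference of these equations, using (6) and $x_1(t_0)-x_2(t_0)\to0$. This gives

$$
|x_i(t)-r_0|\le\delta e^{-\mu_1(t-t_0)}+C\delta^2e^{-\mu_2(t_\varepsilon-t)}+o(1),
$$

with $C$ independent of $\delta$.

By Arzelà–Ascoli, every sequence $\varepsilon\downarrow0$ has a subsequence along which $Q(t_\varepsilon+\cdot)$ converges locally uniformly to a solution $\bar Q$ on $(-\infty,0]$. Its rows $j\ge3$ vanish, and

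$$
\|\bar Q(t)-Q^{\rm s}\|\le Ce^{\mu_2t/2},\qquad\|\bar Q(0)-Q^{\rm s}\|=\delta.\tag{7}
$$

**Step 4: the split is symmetric.** Write $\bar q_1=n+a$ and $\bar q_2=n-a$, and put $\bar g=(g_1+g_2)/2$. Since $r_1^2-r_2^2=4n^\top a$,

$$
\frac{g_1-g_2}2=-\Xi\,n^\top a,\qquad\Xi=\frac2{r_1r_2}\Big(\frac{r_0}{r_1+r_2}-\frac{\sin\theta}{2\pi}\Big).
$$

Substituting in (4) gives

$$
\begin{aligned}
\dot a_1&=\mu_1\big[(\bar g+\omega-\Xi n_1^2)\,a_1-\Xi n_1a_2\,n_2\big],\\
\dot n_2&=\mu_2\big[(\bar g-\omega-\Xi a_2^2)\,n_2-\Xi n_1a_2\,a_1\big].
\end{aligned}
$$

At $Q^{\rm s}$ we have $\bar g=\omega=\frac12$, $\Xi n_1^2=1$ and $a_2=0$. So all coefficients of this linear system in $(a_1,n_2)$ vanish there. They are Lipschitz functions of $Q$, and by (7) they are integrable on $(-\infty,0]$. Since $(a_1,n_2)\to0$ as $t\to-\infty$, Grönwall's inequality forces $a_1=n_2=0$.

Thus $\bar Q$ lies in the invariant plane $q_{1,2}=n_1e_1\pm a_2e_2$. It is not constant, so its loss at time $0$ is below $\mathcal L(Q^{\rm s})=d-1/(2\pi)$. Its forward trajectory therefore stays in a compact part of the plane away from the origin, and accumulates at a critical point.

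Since $\kappa'<0$ on $(0,\pi)$, that point has $\theta\in\{0,\pi\}$. The value $\theta=0$ is excluded, because the network is then one neuron and has loss at least $d-1/(2\pi)$. Hence the point is the minimizer $\pm2r_0(e_2,-e_2)$. Applying (★) along each subsequence proves the theorem. ∎

## D Proof of Theorem 2.4

We first construct a control that produces the filter, then record the landscape of one biased ReLU. Write $J=\mathbf 1\mathbf 1^\top\in\mathbb R^{m\times m}$ and $v=e_1-e_2\in\mathbb R^m$.

**Lemma D.1.** *Let $m\ge3$ and let $F:I\to(0,\infty)$ be continuous. There are $T>0$ and smooth controls $u$, compactly supported in $(0,T)$, for which the solution of*

$$
\Phi_\mu'=-\mu\big(J+\operatorname{diag}u(\theta)\big)\Phi_\mu,\qquad\Phi_\mu(0)=I_m,
$$

*has $\Phi_\mu(T)$ arbitrarily close to $F(\mu)\,ve_1^\top$, uniformly in $\mu\in I$.*

*Proof.* Let $\mathcal S$ be the uniform closure of the maps $\mu\mapsto\Phi_\mu(T)$, over all $T$ and all piecewise constant $u$. Concatenating controls shows that $\mathcal S$ is closed under products. The endpoint depends continuously on $u\in L^1$, so it suffices to show that $F(\mu)ve_1^\top\in\mathcal S$.

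For diagonal $W$, taking $\operatorname{diag}u=-W/T$ and $T\to0$ gives $e^{\mu W}\in\mathcal S$. A limit of such maps is $e_1e_1^\top$. Taking $u=(0,0,0,1,\dots,1)$ and $T\to\infty$ shows that $\mathcal S$ contains the orthogonal projection $P$ onto

$$
\Pi=\{\xi:\ \xi_1+\xi_2+\xi_3=0,\ \xi_i=0\text{ for }i>3\}.
$$

Hence $\mathcal S$ contains $\lim_n(Pe^{\mu W/n}P)^n=e^{\mu PWP}P$. The forms $\xi_1^2$, $\xi_2^2$ and $\xi_3^2=(\xi_1+\xi_2)^2$ span all quadratic forms on $\Pi$. So $e^{\mu A}P\in\mathcal S$ for every symmetric operator $A$ on $\Pi$. A limit of these maps is the projection $vv^\top/2$.

Let $\mathfrak g$ be the set of continuous $X:I\to\operatorname{End}(\Pi)$ with $e^{tX}P\in\mathcal S$ for all real $t$. It is a closed Lie algebra, because the limits

$$
e^{t(X+Y)}=\lim_n\big(e^{tX/n}e^{tY/n}\big)^n,\qquad e^{t[X,Y]}=\lim_n\big(e^{tX/n}e^{Y/n}e^{-tX/n}e^{-Y/n}\big)^{n^2}
$$

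are uniform in $\mu$. In an orthonormal basis of $\Pi$ beginning with $v/\sqrt2$, let

$$
A=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

Then $\mu A,\mu B\in\mathfrak g$ and $[B,[B,A]]=4A$, so $\mu^{2k+1}A\in\mathfrak g$ for all $k\ge0$. Odd polynomials are dense in $C(I)$ because $I\subset(0,\infty)$. Hence $\log(2F)A\in\mathfrak g$, and $\mathcal S$ contains

$$
e^{\log(2F)A}P\cdot\tfrac12vv^\top\cdot e_1e_1^\top=F\,ve_1^\top.\qquad\blacksquare
$$

Let $G\sim\mathcal N(0,1)$ have density $\varphi$, and put $\Psi_k(s)=\mathbb E[(G-s)^k\mathbf 1_{G>s}]$. For $s>0$ we have $\Psi_k\le k!\,\varphi(s)/s^{k+1}$. With $r=\|q\|$ and $s=-b/r$, the neuron $\operatorname{ReLU}(q^\top\beta+b)$ has loss $d-\Gamma$, where

$$
\Gamma(r,b)=r\varphi(s)-\tfrac12r^2\Psi_2(s).
$$

**Lemma D.2.** *For $\gamma>0$, the set $\{\Gamma\ge\gamma\}$ is compact in $(0,\infty)\times\mathbb R$, and $|\nabla\Gamma|\ge c_\gamma\Gamma^6$ wherever $0<\Gamma\le\Gamma_*-\gamma$. Moreover, $\Gamma_*=\max\Gamma>1/(2\pi)$.*

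*Proof.* Completing the square in two ways gives $\Gamma\le\varphi^2/(2\Psi_2)$ and

$$
\Gamma\le\tfrac12\mathbb E[(G^2-1)^2\mathbf 1_{G>s}]\le C\varphi(s)^{1/2}\qquad(s\ge1).\tag{8}
$$

So $\Gamma\ge\gamma$ bounds $|s|$. It also implies $\gamma\le r\le2\varphi/\Psi_2$, which proves compactness. Next,

$$
\partial_r\Gamma=(1+s^2)\varphi-r\Psi_0,\qquad\partial_b\Gamma=s\varphi-r\Psi_1 .
$$

For $s\le0$, we have $-\partial_b\Gamma\ge r\varphi(0)\ge\Gamma$. For $s\ge0$, the identity $\Psi_1=\varphi-s\Psi_0$ gives

$$
\Psi_0\,\partial_b\Gamma-\Psi_1\,\partial_r\Gamma=\varphi W,\qquad W=s(2+s^2)\Psi_0-(1+s^2)\varphi .
$$

Here $W(0)<0$, and $H=W/(s(2+s^2))$ satisfies

$$
H'=\frac{(2-s^2)\varphi}{s^2(2+s^2)^2},\qquad H(0+)=-\infty,\qquad H(\infty)=0.
$$

Thus $W$ has exactly one zero, and it lies in $(0,\sqrt2)$. The maximizer is therefore the only critical point. It has $b\ne0$, so $\Gamma_*>\max_r\Gamma(r,0)=1/(2\pi)$.

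For $s\ge2$, integrating $-H'$ over $[s,s+1]$ gives $H\ge c\varphi^2$. So $|\nabla\Gamma|\ge c\varphi^3\ge c'\Gamma^6$ by (8). On the compact set $0\le s\le2$, $0\le r\le2\varphi/\Psi_2$, the two partial derivatives are continuous in $(r,s)$ and vanish together only at the maximizer. This gives the remaining case. ∎

**Construction.** Put $\bar q=F(D)q_1(0)$, and let $4c_0>0$ be a lower bound for $\|\bar q\|$ over the allowed $D$ and $Q(0)$. Fix $\zeta\in(0,c_0/2)$. Choose $T$ and $u$ from Lemma D.1 so that the matrix with rows $\Phi_{\mu_j}(T)Q_j(0)$ is always within $\zeta$ of $[\bar q,-\bar q,0,\dots,0]$. Extend $u$ by zero. The bound persists after time $T$, since $Jv=0$ and $J\succeq0$.

Define the clocks

$$
\xi_i(\theta)=a_i-e^{-m\theta},\qquad a_1=e^{-m(T+1)},\qquad a_i=-2i\quad(i\ge2).
$$

Their ranges are disjoint subsets of $(-2m-2,1)$, and $\xi_1$ crosses zero at $\theta=T+1$. Take a smooth nondecreasing $h$, with $h'$ compactly supported, such that $h(\xi)=\xi-\frac1m\sum_ia_i$ on $[-2m-4,2]$. Then $\xi_i'=-\sum_kh(\xi_k)$.

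Take a smooth $g$, supported in $[-2m-3,\xi_1(T)]$, such that $-2g''(\xi_i(\theta))=u_i(\theta)$ for all $i$ and $\theta\ge0$. To obtain it, prescribe $g''$ on the disjoint ranges, set it to zero elsewhere, integrate twice from the right, and cut off to the left of $-2m-2$. Set

$$
\chi(z)=\eta\,h(\eta z)+\eta^2g(\eta z),\qquad b_i(0)=\xi_i(0)/\eta .
$$

Then $\|\chi^{(k)}\|_\infty=O(\eta^{k+1})$. For small $\eta$ we have $\chi'\ge0$, because $h'=1$ on the support of $g$.

We now let $\eta\downarrow0$ and write $N=\sqrt{\log(1/\eta)}$. Estimates are uniform in $D$ and $Q(0)$, but may depend on the control. An error is *negligible* if it is smaller than every power of $\eta$. Since the loss decreases, $\|f-y\|_{L^2}=O(1)$ throughout.

The vector field is locally Lipschitz wherever no pair $(q_i,b_i)$ vanishes. There, Gaussian integration by parts gives (1) with

$$
M_{ii}=\mathbb E\,\sigma'(z_i)^2+\mathbb E[(f-y-2)\chi''(z_i)]+\frac{\varphi(s_i)}{r_i}\,\mathbb E[f-y-2\mid z_i=0].\tag{9}
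$$

Here $r_i=\|q_i\|$ and $s_i=-b_i/r_i$, and the last term is zero if $r_i=0$.

**Step 1: the inactive neurons apply the filter.** Let $R-1$ bound the norms of the controlled trajectories with rows $\Phi_{\mu_j}(\theta)Q_j(0)$. Suppose that $\|Q\|\le R$ and that $-(2m+2)/\eta\le b_i\le-5RN$ for all $i$.

Then $s_i\ge5N$, so $\mathbf 1_{z_i>0}$ and $\operatorname{ReLU}(z_i)$ are $O(\eta^6)$ in $L^2$. Since $1/r_i\le s_i$, the last term of (9) is $O(s_i^3\varphi(s_i))=O(\eta^{10})$. Expanding around $b_i$ gives, in $L^2$,

$$
f=\eta\sum_kh(\eta b_k)+O(\eta^2),\quad\sigma'(z_i)=\eta^2+\eta^3g'(\eta b_i)+O(\eta^4),\quad\chi''(z_i)=\eta^4g''(\eta b_i)+O(\eta^5).
$$

Using $\mathbb Ey=0$ and the slow time $\theta=\eta^4t$, we obtain

$$
\frac{d(\eta b_i)}{d\theta}=-\sum_kh(\eta b_k)+O(\eta),\qquad\frac{dQ_j}{d\theta}=-\mu_j\Big(J-2\operatorname{diag}\big(g''(\eta b_i)\big)_i+O(\eta)\Big)Q_j .
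$$

By Grönwall's inequality, $\eta b_i$ and $Q$ follow the clocks and the controlled trajectory up to $O(\eta)$. This lasts until the time $t_1$ at which $b_1=-5RN$, and $\eta^4t_1\to T+1$. At that time,

$$
\|Q-[\bar q,-\bar q,0,\dots,0]\|\le\zeta+o(1),\qquad\sum_kh(\eta b_k)=-ma_1+o(1),\qquad\eta b_i\le-3\quad(i\ge2).\tag{10}
$$

For later times write $r=r_1$ and $s=s_1$, and define

$$
\tau=-\int_{t_1}^tM_{11},\qquad\tilde q=e^{-\tau D}q_1,\qquad\text{so that}\qquad\dot{\tilde q}=-e^{-\tau D}D\sum_{i\ge2}M_{1i}q_i.\tag{11}
$$

We show that $\tilde q$ barely moves while the first neuron becomes active.

**Step 2: the first neuron approaches the kink.** Follow the flow from $t_1$ as long as $s\ge\sqrt N$ and

$$
c_0\le r\le N^{5/4},\quad b_1\ge-6RN,\quad\|q_i-q_i(t_1)\|\le1,\quad|b_i-b_i(t_1)|\le N^2\quad(i\ge2).\tag{12}
$$

All these inequalities are strict at $t_1$. They imply $s=O(N)$ and $r=o(s^3)$, and they preserve the second relation in (10).

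The ReLU parts of the other neurons are negligible, also conditionally on $z_1=0$. Since $g$ vanishes near zero, $\sigma'(z_1)=\mathbf 1_{z_1>0}+\eta^2$ and $\chi''(z_1)=0$, up to negligible errors. Also $\mathbb Ef=r\Psi_1-ma_1\eta+o(\eta)$ and $\mathbb E[y\mid z_1=0]=s^2-1$. Therefore

$$
\dot b_1=s\varphi-(1+\eta^2)r\Psi_1+O(\eta\Psi_0)+(ma_1+o(1))\eta^3\ge\tfrac12s\varphi+a_1\eta^3,\tag{13}
$$

$$
-M_{11}=\big(1+s^2+O(\eta)\big)\frac\varphi r-(1+2\eta^2)\Psi_0+O(\eta^4)=(1+o(1))\frac{s^2\varphi}r+O(\eta^4).\tag{14}
$$

For $i,k\ge2$, the expansions of $\sigma'(z_i)$ and $\chi''(z_i)$ from Step 1 still apply. They give

$$
M_{1i}=O(\eta^2\Psi_0+\eta^4),\qquad M_{ik}=O(\eta^4),\qquad\dot b_i=O(\eta^2r\Psi_1+\eta^3).
$$

The bias $b_1$ starts at $-5RN$ and stays negative. So (13) shows that this stage lasts $O(N\eta^{-3})$ and that $\int s\varphi\,dt=O(N)$. Consequently $\int M_{1i}\,dt=O(\eta N)$. For $i\ge2$, the weight $q_i$ moves by $o(1)$ and the bias $b_i$ by $O(N)$.

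By (14), $\tau\ge-o(1)$. Then (11) gives $\tilde q=q_1(t_1)+o(1)$, and hence $r\ge2c_0$. Since $rs=|b_1|=O(N)$, equation (14) also gives

$$
\frac d{dt}r^2\le CNs\varphi+C\eta^4r^2+Cr\sum_{i\ge2}M_{1i},
$$

so $r=O(N)$.

None of the bounds in (12) is attained. The stage therefore ends at a time $t_2$ with $s=\sqrt N$. There $\Gamma=(1-o(1))r\varphi(\sqrt N)$, so $ce^{-N/2}\le\Gamma(t_2)=o(1)$.

**Step 3: the first neuron learns.** Put $t_{\rm end}=t_2+e^{7N}$. While they remain near their positions at $t_2$, the neurons $i\ge2$ have $\|\sigma'(z_i)\|_{L^2}=O(\eta^2)$. Their parameters then move at speed $O(\eta^2)$, and so by $o(1)$ in total, because $\eta=e^{-N^2}$. On $[t_2,t_{\rm end}]$ it follows that

$$
M_{1i}=O(\eta^2),\qquad\mathcal L=d-\Gamma+O(\eta),\qquad(\dot q_1,\dot b_1)=(D\nabla_{q_1}\Gamma,\ \partial_b\Gamma)+O(\eta).
$$

Whenever $\Gamma(t_2)\le\Gamma\le\Gamma_*-\gamma/2$, Lemma D.2 gives $|\nabla\Gamma|\ge ce^{-3N}$, and thus

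$$
\dot\Gamma\ge c|\nabla\Gamma|^2-C\eta|\nabla\Gamma|\ge c'e^{-6N}.
$$

So $\Gamma$ increases to $\Gamma_*-\gamma/2$ within time $O(e^{6N})$ and does not fall below that value before $t_{\rm end}$. Together with $\mathcal L(0)=d+O(\eta)$, this proves (i).

Throughout this stage, $r\ge\Gamma\ge ce^{-N/2}$. While $\|\tilde q\|\le R+1$, the identity $r=\|e^{\tau D}\tilde q\|$ therefore forces $\tau\ge-CN$. By (11), $\tilde q$ moves by at most $\eta^2e^{C'N}=o(1)$. Thus $\|\tilde q-\bar q\|\le2\zeta$ up to $t_{\rm end}$.

**Step 4: the sensitivity shares.** Suppose that $t\le t_{\rm end}$ and $\mathcal L(t)\le d-\gamma$. Since $\mathcal L(t_2)=d-o(1)$, we have $t>t_2$ and $\Gamma\ge\gamma/2$. By Lemma D.2, $(r,s)$ lies in a compact subset of $(0,\infty)\times\mathbb R$ that depends only on $\gamma$.

The identity $r=\|e^{\tau D}\tilde q\|$ now bounds $|\tau|$ in terms of $\gamma,I,F,\mathcal K$ alone. Hence $\|q_1-e^{\tau D}\bar q\|\le C\zeta$, with $C$ independent of $\zeta$ and of the control.

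Finally, $\nabla_\beta f=\mathbf 1_{z_1>0}\,q_1+O(\eta^2)$ in $L^2$, and $\Pr(z_1>0)$ is bounded below. So $\rho_j=Q_{j1}^2/r^2+o(1)$. The bound on the other neurons follows from (10), since they have moved by $o(1)$. Choosing first $\zeta$ and then $\eta$ small proves (ii). ∎

**Proof of Corollary 2.5.** Subtracting a constant, we assume $S\le0$. Choose $B$ so that, with probability at least $1-\delta$, every entry of $V$ satisfies $1/B\le|V_{ji}|\le B$. Let $\mathcal K$ be the corresponding set of matrices $\varepsilon V$. Apply Theorem 2.4 with accuracy $\delta/2$ and

$$
F(\mu)=\varepsilon^{-1}e^{n\mu S(\mu)},\qquad\text{so that}\qquad\hat q_j=V_{j1}\,e^{\mu_j(\tau+nS(\mu_j))}.
$$

From $|\hat q_{j_*}|\le C_\gamma$ we obtain $\tau+nS(\mu_{j_*})\le C$, with $C$ independent of $n$. For $j\ne j_*$, it follows that $\tau+nS(\mu_j)\le C-n\Delta$. So $\hat q_j\to0$ uniformly as $n\to\infty$, while $\|\hat q\|\ge1/C_\gamma$. A large $n$ therefore gives $\rho_{j_*}\ge1-\delta$.

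Lastly, $S\le0$ implies $\|F(D)q_1(0)\|\le B\sqrt d$. With (ii), this bounds $\|Q(t)\|$ independently of $\varepsilon$. ∎
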